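\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\MD}{\widehat{\mathcal{M}}_D}
\newcommand{\Sh}{\widehat{S}_2}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cH}{\mathcal{H}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\sign}{sign}

\title{Horn's Inequalities and the Spectra of Preconditioned Double Saddle-Point Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the block-diagonal preconditioner for double saddle-point systems in which the leading block and the first Schur complement are exact and the nested Schur complement is approximated. Greif determined the spectrum of the preconditioned matrix in the symmetric case, when the $(2,2)$ block vanishes and is no larger than the leading block. We remove these two restrictions. For a symmetric system and a positive definite preconditioner, we characterize all the spectra that occur as the blocks and the approximation vary. After an explicit change of variable they are described by eigenvalue counts and Horn's inequalities for sums of symmetric matrices. For nonsymmetric systems with block sizes $n\ge m>p$ and prescribed distinct real eigenvalues of the preconditioned nested Schur complement, we show that two scalar identities are the only constraints on spectra in which the eigenvalue $1$ has multiplicity $n-m$.

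\medskip\noindent
{\em Keywords:} double saddle-point system; preconditioning; Schur complement; inverse eigenvalue problem; Horn's inequalities
\end{abstract}

\section{Introduction}\label{sec:intro}

Consider a linear system with the double saddle-point matrix
\begin{equation}\label{eq:K}
\K=\begin{bmatrix}A&B^T&0\\ B&-D&C^T\\ 0&C&0\end{bmatrix},
\end{equation}
where $A\in\R^{n\times n}$, $B\in\R^{m\times n}$, $C\in\R^{p\times m}$, $D\in\R^{m\times m}$, and $n,m,p\ge1$. Throughout, the following matrices are taken to be nonsingular:
\begin{itemize}
\item the block $A$ and the Schur complement $S_1=D+BA^{-1}B^T$;
\item the nested Schur complement $S_2=CS_1^{-1}C^T$, so that $\rank C=p\le m$;
\item an approximation $\Sh\in\R^{p\times p}$ of $S_2$.
\end{itemize}
We are concerned with the preconditioner
\[
\MD=\diag(A,S_1,\Sh),
\]
and we write $\mu_1,\dots,\mu_p$ for the eigenvalues of $\Sh^{-1}S_2$. By the {\em symmetric case} we mean that $A$, $S_1$ and $\Sh$ are symmetric positive definite. This is the setting in which $\MD$ can be used with MINRES. The golden ratio is denoted by $\varphi=(1+\sqrt5)/2$.

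Greif \cite[Theorem 2.1]{Greif} proved that in the symmetric case, if $D=0$ and $n\ge m$, the eigenvalues of $\MD^{-1}\K$ are $1$ ($n-m$ times), $\varphi$ and $-\varphi^{-1}$ ($m-p$ times each), and the roots of
\begin{equation}\label{eq:greif}
\lambda^3-\lambda^2-(1+\mu_i)\lambda+\mu_i,\qquad i=1,\dots,p.
\end{equation}
The $\mu_i$ can be any positive numbers, so this lists all the spectra that are possible for $D=0$. For $\Sh=S_2$ it reduces to the six eigenvalues found by Sogn and Zulehner \cite{SZ}.

Many applications, including the Stokes--Darcy problem treated in \cite{Greif}, have $D\ne0$ and $n<m$. For $D\neq0$, intervals containing the eigenvalues are derived in \cite{SZ,BG,PP} for exact Schur complements and in \cite{BG,BMPP} for approximate ones. Recent results for the related block-arrow form appear in \cite{BG2,BB}. For the Marker-and-Cell discretization of the Stokes--Darcy equations, the multiplicities of several eigenvalues are studied in \cite{GH}, and some eigenvalues for $\Sh\ne S_2$ are identified in \cite[Section 2.2.1]{Greif}. These results locate individual eigenvalues. They do not determine which eigenvalues can occur together, and we are not aware of an earlier description of the possible spectra for $D\ne0$.

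Our main result, Theorem~\ref{thm:main}, gives such a description in the symmetric case, for all $n$ and $m\ge p$ and with no further assumption on $B$ or $D$. In terms of an explicit function of the eigenvalues, the possible spectra are those of an additive problem for symmetric matrices. They are therefore characterized by Horn's linear inequalities (Corollary~\ref{cor:horn}). In this theorem $D$ and $\Sh$ vary freely, and the individual $\mu_i$ are not prescribed. If $D$ is required to be positive semidefinite, the conditions remain necessary, and we prove their sufficiency only for spectra bounded above by $\varphi$.

We also consider nonsymmetric systems, whose complex eigenvalues are named in \cite{Greif} as a subject for further work. For $D=0$ the eigenvalue list of \cite{Greif} remains valid. For general $D$, with $n\ge m>p$ and distinct real $\mu_i$, Theorem~\ref{thm:nonsym} shows that every real characteristic polynomial that satisfies two identities and has the root $1$ with multiplicity $n-m$ does occur. The $\mu_i$ enter these identities only through their product.

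The connection with Horn's problem has precedents. Klyachko \cite{Kl2} showed that the singular values of products obey the additive Horn inequalities after taking logarithms. Speyer \cite{Speyer} expressed that problem through the intersections of a determinantal plane curve with three lines. This picture motivated our result, in which an irreducible cubic with a node takes the place of the three lines. Gurvits and Rodman \cite{GR} obtained Horn-type inequalities that compare different hyperbolic matrix polynomials. The principle that irreducible solutions can be continued is familiar from other Horn problems; see, e.g., \cite{MZ}. Our proofs do not depend on these four papers.

Section~\ref{sec:inexact} reduces the eigenvalue problem to a cubic matrix polynomial and derives the two identities. Sections~\ref{sec:sym} and~\ref{sec:nonsym} treat the symmetric and the nonsymmetric case, and Section~\ref{sec:conc} contains concluding remarks.

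\section{An inexact $S_2$ and an arbitrary $D$}\label{sec:inexact}

No symmetry is needed for the reduction in this section. Define the $m\times m$ matrices
\[
G=S_1^{-1}BA^{-1}B^T=I-S_1^{-1}D,\qquad H=S_1^{-1}C^T\Sh^{-1}C.
\]
The eigenvalues of $H$ are $\mu_1,\dots,\mu_p$ and $m-p$ zeros. Let
\[
\chi(\lambda)=\det(\lambda I-\MD^{-1}\K),\qquad
P(\lambda)=\lambda(\lambda^2-1)I-\lambda^2G-(\lambda-1)H .
\]

\subsection{The characteristic polynomial}

\begin{proposition}\label{prop:cubic}
We have
\begin{equation}\label{eq:chi}
\chi(\lambda)=(\lambda-1)^{n-m}\lambda^{p-m}\det P(\lambda).
\end{equation}
If $G$ and $H$ commute, then their eigenvalues $g_i$ and $h_i$ can be ordered so that
\[
\det P(\lambda)=\prod_{i=1}^m\bigl(\lambda^3-g_i\lambda^2-(1+h_i)\lambda+h_i\bigr).
\]
\end{proposition}

\begin{proof}
For $\lambda\ne0,1$, eliminate the diagonal blocks $(\lambda-1)I_n$ and $\lambda I_p$ of $\lambda I-\MD^{-1}\K$. The Schur complement is
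\begin{equation}\label{eq:schur}
(\lambda+1)I-G-\frac{G}{\lambda-1}-\frac H\lambda=\frac{P(\lambda)}{\lambda(\lambda-1)},
\end{equation}
which gives \eqref{eq:chi}. Commuting matrices can be triangularized simultaneously over $\mathbb C$, and the factorization follows.
\end{proof}

This elimination is standard, and it does not use the nonsingularity of $S_2$. If $D=0$, then $G=I$, and each $h_i=0$ contributes the factor $\lambda(\lambda^2-\lambda-1)$. We recover the eigenvalues and algebraic multiplicities of \cite[Theorem 2.1]{Greif}, without symmetry or definiteness.

\begin{remark}\label{rem:converse}
In the symmetric case with $n\ge m$, the spectrum has the form given in that theorem {\em only} if $D=0$. Indeed, suppose that $\det P$ is a product of $m$ cubics of the form \eqref{eq:greif}, with any parameters. The coefficient of $\lambda^{3m-1}$ gives $\tr G=m$, and the value at $\lambda=1$ gives $\det G=1$. Since $G$ is similar to a positive semidefinite matrix, the arithmetic--geometric mean inequality forces $G=I$.
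\end{remark}

\subsection{Two identities}

\begin{proposition}\label{prop:ident}
We have $\chi(0)=(-1)^{n+p}\mu_1\cdots\mu_p$. Moreover,
\begin{equation}\label{eq:node}
\lambda^{m-p}(\lambda-1)^{-n}\chi(\lambda)=\det(I+G-H)\qquad\text{for both }\lambda=-\varphi\text{ and }\lambda=\varphi^{-1}.
\end{equation}
\end{proposition}

\begin{proof}
The first identity follows from $\det\K=\det A\,\det(-S_1)\det S_2$. The numbers $-\varphi$ and $\varphi^{-1}$ are the roots of $\lambda^2+\lambda-1$. At these roots $\lambda(\lambda^2-1)=\lambda-1=-\lambda^2$, and hence
\begin{equation}\label{eq:Pnode}
P(\lambda)=(\lambda-1)(I+G-H).
\end{equation}
Substituting this in \eqref{eq:chi} gives \eqref{eq:node}.
\end{proof}

Geometrically, the plane cubic $\lambda\mapsto(\lambda^3-\lambda:\lambda^2:\lambda-1)$ passes through the same point at $-\varphi$ and at $\varphi^{-1}$. This suggests the change of variable used next.

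\section{The symmetric case}\label{sec:sym}

\subsection{The possible spectra}

Define
\[
\omega(\lambda)=
\begin{cases}
\varphi^4\,\dfrac{\lambda-\varphi^{-1}}{\lambda+\varphi},&\lambda\ge0,\\[2ex]
\varphi^4\,\dfrac{\lambda+\varphi}{\lambda-\varphi^{-1}},&\lambda<0.
\end{cases}
\]
This function maps $[0,\infty)$ increasingly onto $[-\varphi^2,\varphi^4)$, and $(-\infty,0)$ decreasingly onto $(-\varphi^6,\varphi^4)$. It vanishes at $-\varphi$ and $\varphi^{-1}$, and
\begin{equation}\label{eq:omega}
\omega(-2)=\omega(1)=1,\quad \omega(-\tfrac43)=\omega(\tfrac13)=-1,\quad
\frac{d}{d\lambda}\log|\omega|=\frac{\sqrt5\,\sign\lambda}{\lambda^2+\lambda-1}.
\end{equation}
On each of the intervals
\[
\cI_1=(-\infty,-\varphi),\quad \cI_2=(-\varphi,0),\quad \cI_3=[0,\varphi^{-1}),\quad \cI_4=(\varphi^{-1},\infty),
\]
the function $\log|\omega|$ is one-to-one. Given a list $\Lambda$ of real numbers, let $u^{(j)}$ be the vector of the values $\log|\omega(\lambda)|$ at the entries of $\Lambda$ that lie in $\cI_j$. These vectors, like the spectra of the matrices in \eqref{eq:model} below, are arranged in nonincreasing order. Empty vectors and matrices are allowed.

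\begin{theorem}\label{thm:main}
Let $n\ge1$ and $m\ge p\ge1$. Take a list of $n+m+p$ nonzero real numbers, and form $\Lambda$ by appending $m-p$ zeros to it. The list is the spectrum of $\MD^{-1}\K$, for some choice of $A,B,C,D,\Sh$ with $A$, $S_1$, $\Sh$ symmetric positive definite and $\rank C=p$, if and only if the following two conditions hold.
\begin{itemize}
\item[\rm(i)] There are integers $k_0,k_1,k_2\ge0$ with $k_0+k_1+k_2=m$ such that $\cI_1,\cI_2,\cI_3,\cI_4$ contain $k_1$, $k_2$, $k_2$, $n+k_1$ entries of $\Lambda$, respectively, and each of $-\varphi$ and $\varphi^{-1}$ occurs $k_0$ times.
\item[\rm(ii)] There are symmetric matrices $X_i\in\R^{k_i\times k_i}$, $i=1,2$, and matrices $Z_i\in\R^{k_i\times n}$, $i=0,1,2$, such that $u^{(j)}$ is the spectrum of $Y_j$ for $j=1,\dots,4$, where
\begin{equation}\label{eq:model}
\begin{gathered}
Y_1=X_1,\qquad Y_2=X_2+Z_2Z_2^T,\qquad Y_3=X_2,\\
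Y_4=\begin{bmatrix}Z_0^TZ_0+Z_2^TZ_2&Z_1^T\\ Z_1&X_1\end{bmatrix}.
\end{gathered}
\end{equation}
\end{itemize}
For a given system, $k_1$ and $k_0$ are the numbers of eigenvalues $\nu>1$ and $\nu=1$, respectively, of the $p\times p$ problem
\begin{equation}\label{eq:nu}
C(S_1+BA^{-1}B^T)^{-1}C^Tz=\nu\,\Sh z .
\end{equation}
\end{theorem}

After a normalization, the proof has two main steps.
\begin{enumerate}
\item {\bf Step 1.} We show that the set of possible spectra is invariant under rescaling of the vectors $u^{(j)}$.
\item {\bf Step 2.} We let the scaling factor tend to zero. Perturbation theory then produces the matrices \eqref{eq:model}, and Step 1 shows that nothing is lost in the limit.
\end{enumerate}

\subsection{Normalization and eigenvalue counts}\label{sec:normal}

Replace $B$ by $S_1^{-1/2}BA^{-1/2}$ and $C$ by $\Sh^{-1/2}CS_1^{-1/2}$, and append $m-p$ zero rows to $C$. We keep the names $B$ and $C$ until the proof of Theorem~\ref{thm:main} is complete. The eigenvalues of $\MD^{-1}\K$, together with $m-p$ zeros, are those of
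\[
T=T(B,C)=\begin{bmatrix}I_n&B^T&0\\ B&BB^T-I_m&C^T\\ 0&C&0\end{bmatrix},\qquad B\in\R^{m\times n},\quad C\in\R^{m\times m}.
\]
In these coordinates $G=BB^T$ and $H=C^TC$. The matrix $T$ is congruent to $\diag(I_n,-I_m,CC^T)$. It therefore has exactly $m$ negative eigenvalues and $m-\rank C$ zero eigenvalues.

Conversely, suppose that $T(B,C)$ has exactly $m-p$ zero eigenvalues. An orthogonal similarity in the third block makes the last $m-p$ rows of $C$ vanish. Deleting these rows and taking $A=I$, $D=I-BB^T$ and $\Sh=I$ gives a system of the kind required in Theorem~\ref{thm:main}.

Call a list {\em attainable} if it is the spectrum of some $T(B,C)$. We must show that $\Lambda$ is attainable if and only if (i) and (ii) hold. Lists are regarded as vectors with nondecreasing entries. Since $\|B\|,\|C\|\le\|T\|$, {\em a limit of attainable lists is attainable}.

Let $N=H-G-I$ have $k_1$ positive, $k_2$ negative and $k_0$ zero eigenvalues. By \eqref{eq:schur} and \eqref{eq:Pnode}, for $\lambda\in\{-\varphi,\varphi^{-1}\}$ the matrix $T-\lambda I$ is congruent to
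\[
\diag\bigl((1-\lambda)I_n,\ \lambda^{-1}N,\ -\lambda I_m\bigr).
\]
Thus $T$ has $k_1$ eigenvalues below $-\varphi$ and $n+k_1$ eigenvalues above $\varphi^{-1}$, and each of these two numbers has multiplicity $k_0$. As $m$ eigenvalues are negative, (i) is necessary. Also, $k_1$ and $k_0$ count the eigenvalues of $(I+G)^{-1}C^TC$ that are greater than $1$ and equal to $1$. The nonzero eigenvalues of this matrix are those of $C(I+G)^{-1}C^T$, which proves the assertion about \eqref{eq:nu}.

Finally, suppose that $k_0=0$. By \eqref{eq:node} with $p=m$, the eigenvalues $\lambda_j$ of $T$ satisfy
\[
\prod_j\frac{\lambda_j-\varphi^{-1}}{\lambda_j+\varphi}=\left(\frac{1-\varphi^{-1}}{1+\varphi}\right)^n=\varphi^{-4n}.
\]
There are $n+m$ nonnegative and $m$ negative eigenvalues, so this says that
\begin{equation}\label{eq:prod}
\prod_{\lambda_j\ge0}\omega(\lambda_j)=\prod_{\lambda_j<0}\omega(\lambda_j).
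\end{equation}
This identity also holds if $n=0$ or $m=0$.

\subsection{Scaling invariance}

We turn to Step 1. Let $\mathcal R$ be the open set of pairs $(B,C)$ for which the eigenvalues $\lambda_1<\dots<\lambda_{n+2m}$ of $T$ are simple and different from $0$, $-\varphi$ and $\varphi^{-1}$. On $\mathcal R$, define a smooth map $\Phi$ with components
\begin{equation}\label{eq:Phi}
\Phi_j=\sign(\lambda_j)\log|\omega(\lambda_j)|.
\end{equation}
By \eqref{eq:prod}, it takes values in the hyperplane $\Sigma=\{x:\sum_jx_j=0\}$.

\begin{lemma}\label{lem:subm}
Suppose that the derivative of $\Phi$ at $(B,C)\in\mathcal R$ does not map onto $\Sigma$. Then $T$ commutes with a symmetric matrix $\diag(F_1,F_2,F_3)$ that is not a multiple of the identity. Moreover, $\sum_{j\in J}\Phi_j=0$ for some nonempty proper subset $J$ of the indices.
\end{lemma}

\begin{proof}
There are numbers $t_j$, not all equal, with $\sum_jt_j\,d\Phi_j=0$. Let $v_j$ be orthonormal eigenvectors of $T$. By \eqref{eq:omega},
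\[
d\Phi_j=\sqrt5\,\frac{v_j^T(dT)v_j}{\lambda_j^2+\lambda_j-1}.
\]
Put $F=\sum_jt_jv_jv_j^T$ and $R=(T^2+T-I)^{-1}F$. Both matrices are symmetric and commute with $T$. Partition them in the same way as $T$. For all $dB$ and $dC$,
\[
0=\tr(R\,dT)=2\tr\bigl((R_{12}+B^TR_{22})\,dB\bigr)+2\tr(R_{23}\,dC).
\]
Hence $R_{12}=-B^TR_{22}$ and $R_{32}=0$. In other words, the second block column of $R$ is $VR_{22}$, where
\[
V=\begin{bmatrix}-B^T\\ I\\0\end{bmatrix},\qquad
TV=\begin{bmatrix}0\\-I\\C\end{bmatrix},\qquad
T^2V=\begin{bmatrix}-B^T\\ I-G+H\\-C\end{bmatrix}.
\]
The first and third blocks of $(T^2+T-I)V$ vanish, so $F_{12}=0$ and $F_{32}=0$. The $(1,3)$ block of $TF=FT$ now reads $F_{13}=0$. Thus $F$ is block diagonal, which proves the first assertion.

Let $J=\{j:t_j=t_1\}$. The span of the $v_j$ with $j\in J$ is an eigenspace of $F$. It therefore splits as $U_1\oplus U_2\oplus U_3$ according to the three blocks. Its invariance under $T$ gives
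\[
BU_1\subset U_2,\quad B^TU_2\subset U_1,\quad CU_2\subset U_3,\quad C^TU_3\subset U_2.
\]
As $C$ is nonsingular, $\dim U_2=\dim U_3$. In orthonormal bases of the $U_i$, the restriction of $T$ is again of the form $T(B',C')$. Applying \eqref{eq:prod} to the restriction gives $\sum_{j\in J}\Phi_j=0$.
\end{proof}

Call a list {\em generic} if its entries are distinct, none of them is $0$, $-\varphi$ or $\varphi^{-1}$, and no nonempty proper subset of the numbers \eqref{eq:Phi} has sum zero.

\begin{lemma}\label{lem:dense}
If $1\le n\le m$, then every attainable list is a limit of generic attainable lists.
\end{lemma}

\begin{proof}
The complement of $\mathcal R$ is an algebraic set. To see that $\mathcal R$ is nonempty, take $B^T=[\,I_n\ \ 0\,]$ and $C=\diag(\sqrt{h_i})$ with $h_i>0$. Then $T$ is a direct sum of unreduced tridiagonal matrices, each with simple eigenvalues. Their characteristic polynomials are $\lambda^3-\lambda^2-(1+h_i)\lambda+h_i$ for $i\le n$ and $\lambda^2+\lambda-h_i$ for $i>n$. A given number is a root of the $i$th polynomial for at most one value of $h_i$. So the $h_i$ can be chosen successively to give a point of $\mathcal R$.

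Let $\mathcal R'$ be the set of pairs for which every symmetric $\diag(F_1,F_2,F_3)$ commuting with $T$ is a multiple of $I$. This is a rank condition on a linear system, so the complement of $\mathcal R'$ is algebraic too. Take $C$ diagonal with distinct positive entries, and $B$ of rank $n$ with positive entries. Commutation gives $F_2B=BF_1$ and $F_3C=CF_2$, as well as the transposed relations. Hence $F_2$ commutes with $C^TC$ and with $BB^T$. It is therefore diagonal, and in fact equal to $cI$, because $BB^T$ has no zero entry. Then $F_1=cI$ and $F_3=cI$. So $\mathcal R'$ is nonempty.

It follows that $\mathcal R\cap\mathcal R'$ is open and dense. By Lemma~\ref{lem:subm}, $\Phi$ is an open map from this set into $\Sigma$. The relations excluded in the definition of a generic list define finitely many proper subspaces of $\Sigma$, whose preimages are nowhere dense. Thus the pairs with generic spectrum are dense.
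\end{proof}

For $\tau>0$, let $\Lambda^\tau$ be the list obtained by replacing each entry $\lambda$ of $\Lambda$ by the number $\lambda'$ on the same half-line, $(-\infty,0)$ or $[0,\infty)$, for which
\[
\omega(\lambda')=\sign(\omega(\lambda))\,|\omega(\lambda)|^\tau .
\]
We say that $\Lambda^\tau$ {\em exists} if all these equations are solvable. This operation fixes $-\varphi$ and $\varphi^{-1}$, preserves each interval $\cI_j$, and multiplies $u^{(j)}$ by $\tau$. Both ranges of $\omega$ contain $[-1,1]$ in their interiors. Consequently, if $\Lambda^\tau$ exists and $0<\sigma<\tau$, then $\Lambda^\sigma$ exists and has no zero entry. In particular, this holds for every $\sigma\in(0,1)$.

\begin{proposition}\label{prop:scale}
If $\Lambda$ is attainable and $\Lambda^\tau$ exists, then $\Lambda^\tau$ is attainable.
\end{proposition}

\begin{proof}
If $n>m$, an orthogonal change of basis in the first block splits off $I_{n-m}$ from $T$. The entry $1$ is unchanged by scaling, so we may assume that $n\le m$.

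Suppose first that $\Lambda$ is generic and $\Lambda^\tau$ has no zero entry. Then $\Lambda^\sigma$ is generic for all $\sigma$ between $1$ and $\tau$. The set of those $\sigma$ for which $\Lambda^\sigma$ is attainable contains $1$ and is closed. It is also relatively open. Indeed, if $\Lambda^\sigma$ is the spectrum of $T(B,C)$, then by Lemma~\ref{lem:subm} the derivative of $\Phi$ at $(B,C)$ maps onto $\Sigma$. So for $\sigma'$ near $\sigma$ there is a nearby pair at which $\Phi$ equals $(\sigma'/\sigma)\Phi(B,C)$. The eigenvalues at this pair stay in the same intervals $\cI_j$, and therefore they form the list $\Lambda^{\sigma'}$. By connectedness, $\Lambda^\tau$ is attainable.

In general, use Lemma~\ref{lem:dense} to choose generic attainable lists $\Lambda_k\to\Lambda$, and fix $\sigma\in(0,\tau)$. All these lists have $m$ negative entries. For large $k$, the list $\Lambda_k^\sigma$ exists and has no zero entry, so it is attainable. Its limit $\Lambda^\sigma$ is then attainable. Now let $\sigma\to\tau$.
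\end{proof}

\subsection{Perturbation analysis}

For Step 2 we need the standard second-order formula for multiple eigenvalues (cf.\ \cite[Chapter II]{Kato}), whose short proof we include.

\begin{lemma}\label{lem:pert}
Let $T_0$ be a fixed block-diagonal matrix with blocks $\ell I$, for distinct real numbers $\ell$. Let $E=(E_{\ell\ell'})$ be symmetric with $\|E\|=O(\eta)$, $\eta\to0$. Up to errors $O(\eta^3)$, the eigenvalues of $T_0+E$ are those of the matrices $\ell I+M_\ell$, where
\[
M_\ell=E_{\ell\ell}+\sum_{\ell'\ne\ell}\frac{E_{\ell\ell'}E_{\ell'\ell}}{\ell-\ell'}.
\]
\end{lemma}

\begin{proof}
Let $Q$ be skew-symmetric, with zero diagonal blocks and $Q_{\ell\ell'}=E_{\ell\ell'}/(\ell-\ell')$. Expansion shows that $e^Q(T_0+E)e^{-Q}$ has diagonal blocks $\ell I+M_\ell+O(\eta^3)$ and off-diagonal blocks $O(\eta^2)$. Repeat the construction with the new off-diagonal blocks. The new $Q$ is $O(\eta^2)$. It reduces the off-diagonal blocks to $O(\eta^3)$ and changes the diagonal blocks by $O(\eta^3)$. Weyl's inequality completes the proof.
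\end{proof}

Fix $k_0,k_1,k_2$ with sum $m$, and put $\theta_0=\varphi^{-1}$, $\theta_1=1$, $\theta_2=\frac13$. We consider $T(B,C)$ with
\begin{equation}\label{eq:ansatz}
C=(\Theta^2+\Theta)^{1/2},\qquad
\Theta=\diag(\theta_iI_{k_i}+\Delta_i)_{i=0}^2,\qquad
B=\begin{bmatrix}B_0\\B_1\\B_2\end{bmatrix}.
\end{equation}
Here $\Delta_i$ is symmetric, $B_i\in\R^{k_i\times n}$, and for now $B_i,\Delta_i=O(\varepsilon^{1/2})$ as $\varepsilon\to0^+$. Let
\[
\Gamma_+=\bigl(\Theta(2\Theta+I)^{-1}\bigr)^{1/2},\qquad \Gamma_-=\bigl((\Theta+I)(2\Theta+I)^{-1}\bigr)^{1/2}.
\]
The orthogonal matrix $\left[\begin{smallmatrix}\Gamma_+&\Gamma_-\\ \Gamma_-&-\Gamma_+\end{smallmatrix}\right]$ transforms $\left[\begin{smallmatrix}-I&C\\ C&0\end{smallmatrix}\right]$ into $L=\diag(\Theta,-I-\Theta)$. Hence $T$ is orthogonally similar to
\[
\begin{bmatrix}I_n&W^T\\ W&L+WW^T\end{bmatrix},\qquad W=\begin{bmatrix}\Gamma_+B\\ \Gamma_-B\end{bmatrix}.
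\]
We label the six block rows of $W$ by the six distinct numbers $\ell=\theta_i$ and $\ell=-1-\theta_i$. In both cases
\begin{equation}\label{eq:W}
W_\ell=\Bigl(\sqrt{\tfrac{\ell}{2\ell+1}}\,I+O(\varepsilon^{1/2})\Bigr)B_i .
\end{equation}
Apply Lemma~\ref{lem:pert} with $\eta=\varepsilon^{1/2}$, grouping the leading block $I_n$ with the block $\ell=1$. For $\ell\ne1$, only the coupling to the leading block contributes to the sum in $M_\ell$ at order $\varepsilon$. Up to $O(\varepsilon^{3/2})$,
\begin{equation}\label{eq:Ml}
M_\ell=\sign(\ell)\Delta_i+\frac{\ell}{\ell-1}W_\ell W_\ell^T
=\sign(\ell)\Delta_i+\frac{\ell^2}{(\ell-1)(2\ell+1)}B_iB_i^T .
\end{equation}
The last coefficient equals $\frac49$, $\frac{16}{35}$ and $-\frac1{10}$ at $\ell=-2$, $-\frac43$ and $\frac13$. The leading block of $M_1$ is $\sum_{\ell\ne1}W_\ell^TW_\ell/(1-\ell)$. Inserting \eqref{eq:W}, we obtain, again up to $O(\varepsilon^{3/2})$,
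\begin{equation}\label{eq:M1}
M_1=\begin{bmatrix}B_0^TB_0+\frac29B_1^TB_1+\frac9{14}B_2^TB_2&W_1^T\\ W_1&\Delta_1+W_1W_1^T\end{bmatrix}.
\end{equation}

Now make the invertible change of variables
\begin{equation}\label{eq:change}
\begin{gathered}
B_0=\sqrt\varepsilon\,Z_0,\qquad B_1=\sqrt3\,\varepsilon Z_1,\qquad B_2=\tfrac13\sqrt{14\varepsilon}\,Z_2,\\
\Delta_1=\varepsilon X_1,\qquad \Delta_2=\tfrac1{10}B_2B_2^T-\tfrac59\varepsilon X_2 .
\end{gathered}
\end{equation}
Suppose that the $X_i$ and $Z_i$ remain bounded. Since $(\frac{16}{35}-\frac1{10})\frac{14}9=\frac59$, formulas \eqref{eq:Ml} and \eqref{eq:M1} become
\[
M_{-2}=-\varepsilon Y_1,\qquad M_{-4/3}=\tfrac59\varepsilon Y_2,\qquad M_{1/3}=-\tfrac59\varepsilon Y_3,\qquad M_1=\varepsilon Y_4,
\]
up to $O(\varepsilon^{3/2})$. By \eqref{eq:omega}, $\log|\omega|$ vanishes at $-2,-\frac43,\frac13,1$, with slopes $-\sqrt5$, $\frac95\sqrt5$, $-\frac95\sqrt5$, $\sqrt5$. Set $\tau=\sqrt5\,\varepsilon$. We conclude that the values of $\log|\omega|$ on the $j$th of these four eigenvalue clusters, in nonincreasing order, form the vector
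\begin{equation}\label{eq:lin}
\tau\cdot(\text{spectrum of }Y_j)+O(\tau^{3/2}),\qquad j=1,\dots,4 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
{\em Necessity.} Let $\Lambda$ be attainable. Condition (i) and the assertion about \eqref{eq:nu} were proved in Section~\ref{sec:normal}. By Proposition~\ref{prop:scale}, for each small $\tau=\sqrt5\,\varepsilon$ the list $\Lambda^\tau$ is the spectrum of some $T(B,C)$. By the singular value decomposition we may take $C=(\Theta^2+\Theta)^{1/2}$ with $\Theta\ge0$ diagonal.

The entries of $\Lambda^\tau$ are within $O(\varepsilon)$ of the list that consists of $n$ ones and $k_i$ copies of each of $\theta_i$ and $-1-\theta_i$, for $i=0,1,2$. That list has sum $n-m$, while $\tr T=n-m+\|B\|_F^2$. Hence $B=O(\varepsilon^{1/2})$. The $m$ smallest eigenvalues of $T(0,C)$ are those of $-I-\Theta$. By Weyl's inequality, after reordering the diagonal of $\Theta$ we are in the situation of \eqref{eq:ansatz}, with $\Delta_i=O(\varepsilon^{1/2})$.

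By Lemma~\ref{lem:pert}, each symmetric matrix $M_\ell$ has eigenvalues $O(\varepsilon)$, so $M_\ell=O(\varepsilon)$. Then \eqref{eq:M1} and \eqref{eq:W} give $B_1=O(\varepsilon)$, and \eqref{eq:Ml} gives $\Delta_i=O(\varepsilon)$. Thus the $X_i$ and $Z_i$ defined by \eqref{eq:change} are bounded. The vector \eqref{eq:lin} equals $\tau u^{(j)}$. Dividing by $\tau$ and passing to a convergent subsequence as $\tau\to0$ gives (ii).

{\em Sufficiency.} Suppose that (i) and (ii) hold. Define $B$ and $C$ by \eqref{eq:ansatz} and \eqref{eq:change}, with the given $X_i$ and $Z_i$ and with $\Delta_0=0$. Let $\Lambda_\tau$ be the spectrum of $T(B,C)$. By \eqref{eq:lin}, its clusters near $-2,-\frac43,\frac13,1$ lie in $\cI_1,\dots,\cI_4$ and have $\log|\omega|$-values $\tau u^{(j)}+O(\tau^{3/2})$. Each of the other two clusters has $k_0$ entries, and $\omega=O(\tau)$ on them by \eqref{eq:Ml}.

Fix $\sigma\in(0,1)$. Raising to the power $\sigma/\tau$ sends the $\log|\omega|$-values of the first four clusters to $\sigma u^{(j)}+O(\tau^{1/2})$. It sends the $\omega$-values of the other two to numbers that tend to zero. Since $\Lambda^\sigma$ has no zero entry, its $\omega$-values are interior points of the ranges of $\omega$. Hence $(\Lambda_\tau)^{\sigma/\tau}$ exists for small $\tau$ and converges to $\Lambda^\sigma$. These lists are attainable by Proposition~\ref{prop:scale}, and so is $\Lambda^\sigma$. Letting $\sigma\to1$ shows that $\Lambda$ is attainable.
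\end{proof}

\subsection{Horn's inequalities}

Let $\cH_k$ be the set of triples $(x,y,z)$ of nonincreasing vectors in $\R^k$ that are the spectra of real symmetric matrices $X$, $Y$ and $X+Y$. By the work of Klyachko \cite{Kl1} and Knutson and Tao \cite{KT}, in the real form given in \cite[Theorems 1 and 3]{Fulton}, such a triple of vectors belongs to $\cH_k$ if and only if $\sum z_i=\sum x_i+\sum y_i$ and
\[
\sum_{i\in\mathsf K}z_i\le\sum_{i\in\mathsf I}x_i+\sum_{i\in\mathsf J}y_i
\qquad\text{for all }(\mathsf I,\mathsf J,\mathsf K)\in\mathsf T_r^k,\quad 1\le r<k.
\]
Here $\mathsf T^k_r$ is Horn's recursively defined set \cite{Horn}. It consists of the triples of $r$-element subsets of $\{1,\dots,k\}$, with increasing elements $\mathsf i_a,\mathsf j_a,\mathsf k_a$, such that $\sum_a(\mathsf i_a+\mathsf j_a-\mathsf k_a)=r(r+1)/2$ and
\[
\sum_{a\in\mathsf I'}\mathsf i_a+\sum_{a\in\mathsf J'}\mathsf j_a\le\sum_{a\in\mathsf K'}\mathsf k_a+\frac{r'(r'+1)}2
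\qquad\text{for all }(\mathsf I',\mathsf J',\mathsf K')\in\mathsf T^r_{r'},\quad 1\le r'<r.
\]
We write $[x]_k$ for the vector $x$ truncated or padded with zeros to length $k$, and $x+t$ for $x$ with $t$ added to each entry.

\begin{corollary}\label{cor:horn}
Assume condition {\rm(i)} of Theorem~\ref{thm:main}. Condition {\rm(ii)} holds if and only if there are nonincreasing nonnegative vectors $\xi,\zeta,\rho\in\R^n$ and a number $t\ge0$ such that $\xi_i=0$ for $i>k_2$, $\zeta_i=0$ for $i>k_0$, $u^{(1)}+t\ge0$, and
\begin{gather*}
\bigl(u^{(3)},[\xi]_{k_2},u^{(2)}\bigr)\in\cH_{k_2},\qquad (\xi,\zeta,\rho)\in\cH_n,\\
\bigl([\rho+t]_{n+k_1},\,[u^{(1)}+t]_{n+k_1},\,u^{(4)}+t\bigr)\in\cH_{n+k_1}.
\end{gather*}
In particular, for fixed $n,k_0,k_1,k_2$, the vectors $(u^{(1)},\dots,u^{(4)})$ that satisfy {\rm(ii)} form a convex polyhedral cone.
\end{corollary}

\begin{proof}
Given \eqref{eq:model}, let $\xi$, $\zeta$ and $\rho$ be the spectra of $Z_2^TZ_2$, $Z_0^TZ_0$ and their sum. The first two inclusions are immediate. For the third we use a familiar Gram matrix argument (cf.\ \cite{LP}). For large $t$, write $Y_4+tI=U^TU$ with $U=[\,U_1\ \ U_2\,]$ square. The matrix $UU^T=U_1U_1^T+U_2U_2^T$ has spectrum $u^{(4)}+t$. Its two summands have spectra $\rho+t$ and $u^{(1)}+t$, padded with zeros.

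Conversely, the third inclusion provides two positive semidefinite summands of ranks at most $n$ and $k_1$. Factor them as $U_1U_1^T$ and $U_2U_2^T$, with $n$ and $k_1$ columns, and put $Y_4=U^TU-tI$. This matrix has spectrum $u^{(4)}$, and its diagonal blocks have spectra $\rho$ and $u^{(1)}$. By the second inclusion and an orthogonal similarity, its leading block can be written as $Z_2^TZ_2+Z_0^TZ_0$, with $Z_i\in\R^{k_i\times n}$ and with $Z_2^TZ_2$ of spectrum $\xi$. Then $Z_2Z_2^T$ has spectrum $[\xi]_{k_2}$, and the first inclusion and another orthogonal similarity provide $X_2$.

All the conditions are homogeneous linear equations or inequalities, and a projection of a polyhedral cone is a polyhedral cone.
\end{proof}

\subsection{Additional observations}\label{sec:additional}

{\em A single Horn condition.} If all $\mu_i<1$, then $N$ is negative definite and $k_2=m$. Whenever $k_2=m$, condition (ii) says that $u^{(4)}$ is nonnegative, has at most $m$ nonzero entries, and satisfies
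\[
\bigl(u^{(3)},[u^{(4)}]_m,u^{(2)}\bigr)\in\cH_m .
\]
For instance, $u^{(2)}_{i+j-1}\le u^{(3)}_i+u^{(4)}_j$ for $j\le n$ and $i+j-1\le m$.

\medskip\noindent
{\em Two examples.} Let $n=m=p=2$, and prescribe the positive eigenvalues $\frac13,\frac13,2,2$. Since $\omega(2)=\varphi^2$, we must have $X_2=0$ and $Z_2Z_2^T=2\log\varphi\cdot I$. Both negative eigenvalues therefore equal $-1$. The pair $-\frac43,-\frac12$ satisfies (i) and \eqref{eq:prod}, but it cannot occur.

Next let $n=p=1$ and $m=2$, and prescribe the positive eigenvalues $\frac13$ and $2$. Now $u^{(3)}=(2\log\varphi,0)$, and $Y_2$ is a rank-one update of $Y_3$. The possible negative eigenvalues are exactly the pairs with $-1\le\lambda_2\le-\frac12$ and $\omega(\lambda_1)\omega(\lambda_2)=\varphi^4$. For example, the choice
\[
A=\Sh=1,\quad B^T=\bigl[\sqrt{49/60}\ \ \sqrt{3/5}\,\bigr],\quad C=\bigl[\sqrt5/3\ \ 0\bigr],\quad D=I-BB^T
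\]
gives $\chi(\lambda)=(\lambda+\frac54)(\lambda+\frac23)(\lambda-\frac13)(\lambda-2)$.

\medskip\noindent
{\em Semidefinite $D$.} If no eigenvalue exceeds $\varphi$, then $\varphi I-T$ is positive semidefinite. By \eqref{eq:schur}, so is $P(\varphi)=\varphi^2(I-G)-\varphi^{-1}H$, and hence so is $I-G=S_1^{-1/2}DS_1^{-1/2}$. For lists bounded above by $\varphi$, Theorem~\ref{thm:main} therefore remains an equivalence when $D$ is required to be positive semidefinite.

\medskip\noindent
{\em The BFBt approximation.} Let $m>p$ and $\Sh^{-1}=(CC^T)^{-1}CS_1C^T(CC^T)^{-1}$. It is shown in \cite[Section 3.2]{Greif}, following Elman \cite{Elman}, that all $\mu_i\ge1$ and that at most $m-p$ of them exceed $1$. With $r=\rank B$, the matrix $N$ is obtained from $H-I$ by subtracting a positive semidefinite matrix of rank $r$. Thus (i) and (ii) hold with
\[
k_1\le\min(p,m-p),\qquad m-p\le k_2\le m-p+r,\qquad k_0\ge2p-m-r .
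\]
We do not claim that every such spectrum arises from a BFBt approximation.

\section{The nonsymmetric case}\label{sec:nonsym}

We now allow $A$ and $D$ to be nonsymmetric, and we prescribe the $\mu_i$. For $n\ge m$, formula \eqref{eq:chi} shows that $(\lambda-1)^{n-m}$ divides $\chi$.

\begin{theorem}\label{thm:nonsym}
Let $n\ge m>p\ge1$, and let $\mu_1,\dots,\mu_p$ be distinct nonzero real numbers. Let $q$ be a real monic polynomial of degree $2m+p$ with $q(1)\ne0$. There are real matrices $A,B,C,D,\Sh$ such that $\Sh^{-1}S_2$ has the eigenvalues $\mu_i$ and $\chi(\lambda)=(\lambda-1)^{n-m}q(\lambda)$ if and only if
\begin{itemize}
\item[\rm(a)] $q(0)=(-1)^{m+p}\mu_1\cdots\mu_p$, and
\item[\rm(b)] $\lambda^{-m-p}q(\lambda)$ takes the same value at $-\varphi$ and at $\varphi^{-1}$.
\end{itemize}
\end{theorem}

\begin{proof}
Necessity is Proposition~\ref{prop:ident}, because $\lambda-1=-\lambda^2$ at the two points in (b).

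For sufficiency, put $H=\diag(h_i)=\diag(\mu_1,\dots,\mu_p,0,\dots,0)$ and
\[
s=\lambda-\lambda^{-1},\qquad y=\lambda^{-1}-\lambda^{-2},\qquad \ell_i=s-h_iy .
\]
Then $P(\lambda)=\lambda^2(sI-yH-G)$. We seek a real matrix $G$ with
\begin{equation}\label{eq:target}
\det(sI-yH-G)=\lambda^{-m-p}q(\lambda).
\end{equation}

\noindent{\em Passing to two variables.} Let $\mathcal L$ be the space of real Laurent polynomials in $\lambda$ with exponents between $1-m-p$ and $m-1$ that take equal values at $-\varphi$ and $\varphi^{-1}$. Its dimension is $2m+p-2$. We have $s=y=-1$ at both points. By (a) and (b), the difference $\lambda^{-m-p}q-\ell_1\cdots\ell_m$ belongs to $\mathcal L$. So do the $2m+p-2$ functions
\[
s^i\ \ (0\le i\le m-1),\qquad s^iy\ \ (0\le i\le m-2),\qquad s^{m-1-j}y^j\ \ (2\le j\le p).
\]
These are linearly independent. Those in the third family have poles at $0$ of distinct orders $m-1+j>m$, while the others have poles of order at most $m$. The first two families are jointly independent because the substitution $\lambda\mapsto-1/\lambda$ fixes $s$ but not $y$. Hence
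\[
\lambda^{-m-p}q(\lambda)=\ell_1\cdots\ell_m+f(s,y),
\]
where $f$ is a real polynomial of total degree at most $m-1$ and of degree at most $p$ in $y$.

\smallskip\noindent{\em Constructing $G$.} Treat $s$ and $y$ as independent variables. We match the polynomial on the right one degree at a time; see \cite{Plest} for a related construction of determinantal representations. Let $G=(g_{ij})$ be upper Hessenberg with ones on the subdiagonal. Then $\det(\diag(\ell_i)-G)$ is a sum of products over the partitions of $\{1,\dots,m\}$ into intervals. A singleton $\{i\}$ contributes the factor $\ell_i-g_{ii}$, and a longer interval $\{i,\dots,j\}$ contributes $-g_{ij}$. Every term has degree at most $p$ in $y$. The homogeneous part of degree $m$ is $\ell_1\cdots\ell_m$. For $1\le k\le m$, the part of degree $m-k$ is
\[
-\sum_{i=1}^{m-k+1}g_{i,i+k-1}\,\pi_i,\qquad \pi_i=\prod_{j\notin\{i,\dots,i+k-1\}}\ell_j,
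\]
plus terms that involve only entries $g_{ij}$ with $j-i<k-1$.

Let $e=\min(p,m-k)$. For $i\le e$, the form $\ell_i$ divides every $\pi_{i'}$ with $i'>i$. It does not divide $\pi_i$, since $h_i$ differs from all the other $h_j$. Thus $\pi_1,\dots,\pi_{e+1}$ are linearly independent. They therefore span the forms of degree $m-k$ whose degree in $y$ is at most $p$. Choosing the diagonals of $G$ successively for $k=1,\dots,m$ gives \eqref{eq:target}.

\smallskip\noindent{\em Constructing the system.} At $\lambda=1$, \eqref{eq:target} reads $\det(-G)=q(1)\ne0$. Take
\[
A=\diag(G^{-1},I_{n-m}),\quad B=[\,I_m\ \ 0\,],\quad C=[\,I_p\ \ 0\,],\quad D=I-G,
\]
and $\Sh=\diag(\mu_i^{-1})$. Then $S_1=I_m$ and $S_2=I_p$, and the matrices of Section~\ref{sec:inexact} are the chosen $G$ and $H$. Equations \eqref{eq:chi} and \eqref{eq:target} give the required $\chi$.
\end{proof}

In particular, under the assumptions of the theorem, replacing the $\mu_i$ by other distinct real numbers with the same product leaves the set of possible polynomials $q$ unchanged.

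\section{Concluding remarks}\label{sec:conc}

For $D=0$, the spectrum of $\MD^{-1}\K$ is governed by $p$ scalar cubics. We have identified what takes their place when $D$ and $\Sh$ are arbitrary. In the symmetric case, the possible spectra are characterized by eigenvalue counts and Horn's inequalities in the variable $\log|\omega(\lambda)|$. In the nonsymmetric setting of Theorem~\ref{thm:nonsym} the inequalities disappear, and only two identities remain.

Two refinements of the symmetric problem are left open. One is to prescribe the individual $\mu_i$. The other is to characterize the spectra with eigenvalues above $\varphi$ that are compatible with a positive semidefinite $D$. In both situations, Theorem~\ref{thm:main} provides necessary conditions.

\end{document}
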